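\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hsnorm}[1]{\|#1\|_{\mathrm{HS}}}

\title{Local measurements on exponentially many copies\\ do not beat Pauli tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauli measurements learn an $N$-qubit state to trace distance $\eps$ from $O(10^N/\eps^2)$ copies. Acharya, Dharmavarapu, Liu and Yu proved a lower bound of $\Omega(9.118^N/\eps^2)$, and later $\Omega(10^N/(\sqrt N\eps^2))$ for all single-qubit measurements. Both bounds require every qubit to be measured on its own.

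We prove tight bounds that allow entanglement both across copies and within a copy. Let $N$ sites each receive one qubit of every copy. We show that $\Omega(10^N/\eps^2)$ copies are necessary even if each site processes its qubits from $1.11^N$ copies at a time coherently, with unlimited classical communication and adaptivity. If in addition $g\le0.49N$ pairs of sites may interact quantumly, and up to $1.11^{N-2g}$ copies are measured at a time, the copy complexity is
\[
\Theta\left(\frac1{\eps^2}\max_{1\le s\le3}\frac{(1+3s)^{2N}}{(1+s^2)^{N-2g}(1+3s^4)^g}\right).
\]
Both results hold for all $\eps$ below an absolute constant.

The lower bounds cover all measurements with positive partial transpose (PPT) between the sites, or between the linked groups of sites. For this class a limit on the number of jointly measured copies is unavoidable: we give a PPT measurement on $2^N$ copies that attains $O(8^N/\eps^2)$. Our main tool is a reflection inequality for quantum weight enumerators, which bounds Fisher information by the acceptance probability of a quantum test.
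\end{abstract}

\section{Introduction}

In \emph{quantum state tomography}, a learner measures $n$ copies of an unknown $N$-qubit state $\rho$ of dimension $d=2^N$. It must return $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\eps$ with probability at least $0.99$. The least sufficient $n$, the copy complexity, depends on which qubits may be measured together. Picture the qubits as an array with a column for each copy and a row for each of the $N$ positions. We call the rows \emph{sites}.

Joint access to the whole array gives copy complexity $\Theta(4^N/\eps^2)$ \cite{HHJWY17,OW16}. Access to one column at a time gives $\Theta(8^N/\eps^2)$ \cite{KRT17,CHLLS23}. \emph{Pauli measurements} act on one entry at a time and achieve $O(10^N/\eps^2)$ \cite{Yu20,ADLY25a}. Acharya, Dharmavarapu, Liu and Yu \cite{ADLY25a} separated the last two models by showing that Pauli measurements need $\Omega(9.118^N/\eps^2)$ copies. They then proved $\Omega(10^N/(\sqrt N\eps^2))$ for adaptively chosen single-qubit measurements \cite{ADLY25b}. To our knowledge, that is the strongest lower bound in the literature.

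These bounds leave two resources unaccounted for. The first is joint access along a row: a site can store its qubits from several copies and measure them together, without quantum communication. This can be very powerful. With two stored copies, local Bell measurements estimate the purity of $\rho$ from a constant number of samples, whereas single-copy measurements need exponentially many \cite{CCHL21}. The second resource is a limited number of two-qubit gates between sites. We ask how much these resources help in tomography.

\subsection{Results}

Copies are measured in \emph{batches} of at most $\ell$, and only classical information passes from one batch to the next. For $S\subseteq[N]$, let $\Gamma_S$ transpose every qubit of the batch that belongs to a site in $S$.

\begin{definition}\label{def:model}
Let $\pi$ be a partition of the sites. An operator $M$ is \emph{$\pi$-positive} if $M^{\Gamma_S}\succeq0$ for every union $S$ of blocks of $\pi$, including $S=\emptyset$. The class $\MM_{g,\ell}$ consists of the POVMs on at most $\ell$ copies in which every element is a finite sum of operators, each $\pi$-positive for some $\pi$ with at least $N-g$ blocks.
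\end{definition}

The class $\MM_{0,\ell}$ contains everything the sites can do to a batch by local operations and classical communication (LOCC). The class $\MM_{g,\ell}$ also allows $g$ \emph{links} per batch. A link is a pair of sites that may perform any number of joint quantum operations, and links may be chosen adaptively. Pauli measurements lie in the smallest class, $\MM_{0,1}$.

Our first result says that local access to exponentially many copies saves at most a constant factor over Pauli measurements. Throughout, $\eps_0>0$ and all implied constants are absolute.

\begin{theorem}\label{thm:memory}
Let $\eps\le\eps_0$ and $\ell\le1.11^N$. Tomography with adaptively chosen measurements from $\MM_{0,\ell}$ requires
\[
n=\Omega\left(\frac{10^N}{\eps^2}\right)
\]
copies. For arbitrary $\ell$, it requires $n=\Omega\Big(\dfrac{9.598^N}{(N+\ell\,(3/4)^N)\,\eps^2}\Big)$ copies.
\end{theorem}

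By the second bound, the $\Omega(9.118^N/\eps^2)$ of \cite{ADLY25a} remains true for batches of $1.4^N$ copies. An exponential gap to the single-copy optimum $8^N/\eps^2$ remains for batches of $1.59^N$ copies.

Links behave differently: a linear number of them changes the base of the exponential. We determine their effect up to a constant factor. Define
\[
L(N,g)=\max_{1\le s\le3}\frac{(1+3s)^{2N}}{(1+s^2)^{N-2g}(1+3s^4)^g}.
\]

\begin{theorem}\label{thm:links}
Let $\eps\le\eps_0$, $0\le g\le0.49N$ and $1\le\ell\le1.11^{N-2g}$. The copy complexity of tomography with measurements from $\MM_{g,\ell}$ is
\[
n=\Theta\left(\frac{L(N,g)}{\eps^2}\right).
\]
The lower bound allows adaptivity. The upper bound is attained by a non-adaptive single-copy scheme with $g$ CNOT gates per copy.
\end{theorem}

Numerically, the base $L(N,g)^{1/N}$ is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$g/N$&$0$&$0.1$&$0.2$&$0.3$&$0.4$\\\hline
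base&$10$&$9.19$&$8.58$&$8.21$&$8.04$
\end{tabular}
\end{center}
So the bound of \cite{ADLY25a} also survives $N/10$ links and exponentially large batches at the same time.

Finally, the first bound in Theorem~\ref{thm:memory} cannot hold for all $\ell$.

\begin{theorem}\label{thm:large}
For $\ell=2^N$ and $\eps\le1$, tomography is possible with $O(8^N/\eps^2)$ copies by repeating a single measurement from $\MM_{0,\ell}$.
\end{theorem}

The batch size at which $\MM_{0,\ell}$ starts to beat Pauli measurements therefore lies between $1.11^N$ and $2^N$. We do not determine its base. We also do not know whether LOCC protocols, as opposed to PPT measurements, can beat $10^N$ with unbounded batches.

\subsection{Related works}

\paragraph{Single-qubit and shallow measurements}
The closest works are \cite{ADLY25a,ADLY25b}. From \cite{ADLY25a} we take the idea of perturbing the maximally mixed state along high-weight Pauli observables. The importance of weights near $9N/10$, and the use of \cite{BBvH23} to keep the perturbed matrix positive, are from \cite{ADLY25b}. Cho and Kim \cite{CK25} reach $O(8^N/\eps^2)$ with Clifford measurements on blocks of logarithmic size. Our estimator for Theorem~\ref{thm:links} is a classical shadow \cite{HKP20}. Shadows based on Bell measurements within a copy were studied by Ippoliti \cite{Ipp24}.

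\paragraph{Measurements on several copies}
If a batch of $\ell$ copies may be measured arbitrarily, the complexity is $\Theta(\max\{d^3/\sqrt\ell,d^2\}/\eps^2)$ \cite{CLL24,PSW25,KLMR26}; see \cite{NZ26} for low rank. There the saving is $\sqrt\ell$ from the start, in contrast with Theorem~\ref{thm:memory}. As in \cite{CLL24}, we describe a POVM element by the sum of its one-copy reductions. As in \cite{GM00,KLMR26}, we handle adaptivity through Fisher information.

\paragraph{Weight enumerators and entropy inequalities}
Relaxing LOCC to PPT is standard in data hiding \cite{DLT02}. The sums $\sum_Pt^{w(P)}\Tr[\tau P]^2$ used below are the weight enumerators of Shor and Laflamme \cite{SL97}. Deriving inequalities for them from positive maps goes back to Rains \cite{Rai99}; see also \cite{WG20}. The way we use mutual information is familiar from random access codes \cite{Nay99}.

\section{Our techniques}

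\subsection{Lower bound ideas through a product measurement}

Suppose that $\rho=\eye/d$ and that each POVM element is a product over the sites. Normalize the observed element to a state, and let $v_{ij}\in\mathbb R^3$ be its Bloch vector at site $i$ of copy $j$. Sum the Fisher information over the Pauli directions, counting a direction of weight $w$ with the factor $9^w$. The result is
\begin{equation}\label{eq:example}
\E\sum_{j,k=1}^\ell\prod_{i=1}^N(1+9\,v_{ij}\cdot v_{ik}).
\end{equation}
We need this to be $O(\ell\,10^N)$. The terms with $j=k$ satisfy that bound. But a site that measures its qubits jointly can align their Bloch vectors, so the other terms might contribute up to $\ell^2\,10^N$.

There is a second obstacle. At constant $\eps$ the hard states need not be separable. The other copies in a batch can then act as shared entanglement, and the product formula \eqref{eq:example} is lost. We choose hard states whose partial transposes are all positive, so that the PPT property survives.

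\subsection{Reflecting the weight enumerator}

For $c\in[-1,1]$ we have $|1+9c|\le9+c$. Lemma~\ref{lem:reflect} extends this to states $\tau$ that are PPT across every cut:
\[
\sum_P9^{w(P)}\Tr[\tau P]^2\le\sum_P9^{N-w(P)}\Tr[\tau P]^2.
\]
To see the benefit, let $\Lambda=\sigma_X\otimes\sigma_X+\sigma_Y\otimes\sigma_Y+\sigma_Z\otimes\sigma_Z$, whose eigenvalues are $1$ and $-3$. After division by $10^N$, the left side is the expectation in $\tau\otimes\tau$ of $((\eye+9\Lambda)/10)^{\otimes N}$, which has norm $2.6^N$. The right side is the expectation of $((9\eye+\Lambda)/10)^{\otimes N}$, which lies between $0$ and $\eye$. It is therefore the acceptance probability of a test.

\subsection{Handling many copies via mutual information}

The test compares one copy with a reference register of $O(N)$ qubits. If the two are uncorrelated, it accepts with probability at most $0.9^N$. To accept with an exponentially larger probability $a$, the reference must have mutual information $\Omega(aN)$ with that copy. The copies are independent, so these mutual informations add up to $O(N)$. The acceptance probabilities of all $\ell$ copies therefore add up to $O(1)$, which is the bound we need.

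\subsection{Upper bounds}

The enumerator bound for $g$ links is attained by $g$ Bell pairs and $N-2g$ unentangled qubits. We measure in such bases, with the pairs placed at random. A concavity argument shows that the error is governed by the same value of $s$ as the lower bound. For Theorem~\ref{thm:large} we start from operators $(\eye+\eta H)^{\otimes\ell}$ with $H$ Gaussian. We normalize them using antisymmetric projectors on pairs of copies, which every $\Gamma_S$ leaves unchanged.

\section{Preliminaries}

\paragraph{Pauli observables}
The letter $P$ ranges over $\{\eye_2,\sigma_X,\sigma_Y,\sigma_Z\}^{\otimes N}$, and the weight $w(P)$ counts the non-identity factors. We use $\Tr[PP']=d\,\mathbf 1\{P=P'\}$ and $P^{\Gamma_S}=\pm P$. For a Hermitian $d\times d$ matrix $X$, put
\[
\|X\|_*=\max_{S\subseteq[N]}\opnorm{X^{\Gamma_S}}.
\]
A state $\rho$ is \emph{regular} if $\rho^{\Gamma_S}\succeq\eye/(2d)$ for all $S\subseteq[N]$. For $g\le N/2$ we write
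\[
m=N-2g,\qquad Q(t)=(1+t)^m(1+3t^2)^g.
\]

\paragraph{Problem setup}
A protocol chooses each batch size and POVM as a function of a random seed and the earlier outcomes. It uses at most $n$ copies in every run. Outcome sets are finite.

The operations described after Definition~\ref{def:model} do lie in $\MM_{g,\ell}$, even with arbitrary local ancillas. Indeed, fix the complete classical record of a batch. It determines a graph of at most $g$ links, which has at least $N-g$ connected components. The operations performed along this record factor over the components. Its POVM element is thus a tensor product of positive operators, one for each component, and so is $\pi$-positive for that partition.

\paragraph{Weighted Fisher information}
Let $\mathcal M=\{M_x\}$ be a POVM on $r$ copies with nonzero elements, and let $\rho$ be regular. Put $p_x=\Tr[M_x\rho^{\otimes r}]>0$. Define $d\times d$ matrices by
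\[
\Tr[E_{x,j}X]=\Tr\big[M_x(\rho^{\otimes(j-1)}\otimes X\otimes\rho^{\otimes(r-j)})\big],\qquad E_x=\sum_{j=1}^rE_{x,j}.
\]
The derivative of $p_x$ in the direction $X$ is $\Tr[E_xX]$. For $t\ge1$, define
\begin{equation}\label{eq:info}
\mathcal I_t(\mathcal M,\rho)=\sum_x\frac1{p_x}\sum_Pt^{w(P)}\left(\frac{\Tr[E_xP]}d\right)^2.
\end{equation}

\paragraph{Gaussian matrices}
A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:conc}
\E e^{u(f-\E f)}\le e^{u^2\lambda^2/2}\qquad(u\in\mathbb R).
\end{equation}
Hence the expected maximum of $2^N$ such functions exceeds the largest of their means by at most $\lambda\sqrt{2N}$. We also use the following result.

\begin{theorem}[{\cite[Theorem 1.2 and (1.10)]{BBvH23}}]\label{thm:bbvh}
Let $X=\sum_iz_iA_i$, with $A_i$ Hermitian $d\times d$ matrices and $z_i$ independent standard Gaussians. Put $\sigma^2=\opnorm{\sum_iA_i^2}$ and $v^2=\sup_{\hsnorm M\le1}\sum_i|\Tr[A_iM]|^2$. Then $\E\opnorm X\le2\sigma+C\sqrt{v\sigma}\,(\log d)^{3/4}$ for an absolute constant $C$.
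\end{theorem}

\section{Adaptive tomography lower bound}

This section reduces the lower bounds to an estimate for one batch.

\begin{theorem}\label{thm:reduction}
Let $s\in[1,3]$. Suppose that, for all $r$, every allowed POVM $\mathcal M$ on $r$ copies satisfies $\mathcal I_{s^2}(\mathcal M,\rho)\le rB$ at every regular state $\rho$. Then for $\eps\le\eps_0$, adaptive tomography requires
\[
n=\Omega\left(\frac{(1+3s)^{2N}}{B\eps^2}\right).
\]
\end{theorem}

\subsection{Lower bound construction}

Let $A=(1+3s)^N-1$. For $P\ne\eye$ let $u_P=s^{w(P)}/A$, so that $\sum_{P\ne\eye}u_P=1$. For $z\in\mathbb R^{d^2-1}$, put
\[
G(z)=\sum_{P\ne\eye}\sqrt{u_P}\,z_PP.
\]

\begin{lemma}\label{lem:norm}
For standard Gaussian $z$, we have $\E\|G(z)\|_*\le K$ for an absolute constant $K$.
\end{lemma}
\begin{proof}
In Theorem~\ref{thm:bbvh} we have $\sigma=1$ and $v^2=d\max_Pu_P\le(2/3)^N$, because $A\ge(3s)^N$. Thus $\E\opnorm{G(z)}=O(1)$. Each $G(z)^{\Gamma_S}$ has the same law as $G(z)$, and its operator norm is $v$-Lipschitz in $z$. Taking the maximum over $S$ adds at most $v\sqrt{2N}=O(1)$.
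\end{proof}

Set $R=2K+1$, $\theta=960R\eps$ and $\eps_0=1/(1920R^2)$. The hard states are
\[
\rho_z=\frac{\eye+\theta G(z)}d,\qquad z\in\mathcal K=\{z:\|G(z)\|_*\le R\}.
\]
They are regular, since $\theta R\le1/2$.

Let $\gamma$ be the standard Gaussian density and let $\chi(z)=\min\{1,(R-\|G(z)\|_*)_+\}$. We draw $z$ from the density $\nu=\gamma\chi^2/\int\gamma\chi^2$. It is Lipschitz and supported on the compact set $\mathcal K$. Markov's inequality gives $\int\gamma\chi^2\ge1/2$. Also $|\partial_P\chi|\le\sqrt{u_P}\le1$ almost everywhere, where $\partial_P=\partial/\partial z_P$. Therefore
\begin{equation}\label{eq:prior}
\int_{\nu>0}\frac{(\partial_P\nu)^2}\nu\le2\int(2\partial_P\chi-z_P\chi)^2\gamma\le20.
\end{equation}

\subsection{From Fisher information to copy complexity}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Run a successful protocol a constant number of times. Return an estimate that is within $2\eps$ of more than half of the estimates, if one exists. This uses $n'=O(n)$ copies, and its error is at most $3\eps$ except with probability $1/(320R^2)$.

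Let $\hat z\in\mathcal K$ minimize the trace distance from $\rho_{\hat z}$ to this output. Since $\opnorm{G(\hat z-z)}\le2R$,
\[
\mathcal E:=\sum_{P\ne\eye}u_P(\hat z_P-z_P)^2=\frac{\hsnorm{G(\hat z-z)}^2}d\le\min\left\{4R^2,\ \frac{2R}\theta\|\rho_{\hat z}-\rho_z\|_1\right\}.
\]
On success $\|\rho_{\hat z}-\rho_z\|_1\le6\eps$. Hence $\E\mathcal E\le1/80+1/80=1/40$. Fix a seed for which this inequality holds.

Let $p_z(y)$ be the probability of the transcript $y$, and let $F_P(z)=\sum_y(\partial_Pp_z(y))^2/p_z(y)$. The score $\partial_P\ln p_z(y)$ is a sum over the batches, and each term has mean zero given the past. So $F_P(z)$ is the expected sum of the conditional Fisher informations of the batches. We have $\partial_P\rho_z=\theta\sqrt{u_P}P/d$ and $u_P^2=s^{2w(P)}/A^2$. As the batch sizes total at most $n'$,
\begin{equation}\label{eq:total}
\sum_{P\ne\eye}u_PF_P(z)\le\frac{\theta^2n'B}{A^2}.
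\end{equation}

We finish with the van Trees argument \cite{GL95}. Integration by parts gives
\[
\sum_y\int(\hat z_P(y)-z_P)\,\partial_P\big(\nu(z)p_z(y)\big)\,dz=1.
\]
By Cauchy--Schwarz and \eqref{eq:prior}, $\E(\hat z_P-z_P)^2\ge1/(20+\E F_P)$. Jensen's inequality and \eqref{eq:total} then give
\[
\frac1{40}\ge\E\mathcal E\ge\frac1{20+\theta^2n'B/A^2}.
\]
Thus $n'\ge20A^2/(\theta^2B)$. The theorem follows because $A\ge\frac34(1+3s)^N$.
\end{proof}

\section{Lower bound for tomography with local memory and links}

Fix $t\in[1,9]$ and $g\le N/2$, and let
\[
\kappa=\max\left\{\frac34,\frac t{1+t}\right\}\le\frac9{10}.
\]
For $J\subseteq[N]$, let $T_J$ be the operator on two copies that acts as $\kappa\eye+(1-\kappa)\Lambda$ on the two qubits of each site in $J$, and as the identity at the other sites. Each nontrivial factor has eigenvalues $1$ and $4\kappa-3\ge0$. Hence
\begin{equation}\label{eq:test}
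0\preceq T_J\preceq\eye,\qquad\Tr\left[T_J\left(\frac\eye d\otimes\tau\right)\right]=\kappa^{|J|}\quad\text{for every state }\tau.
\end{equation}

\subsection{The reflection inequality}

\begin{lemma}\label{lem:reflect}
Let $\pi$ have at least $N-g$ blocks, and let $J$ be the set of sites that form singleton blocks. Then $|J|\ge m$, and every $\pi$-positive $N$-qubit state $\tau$ satisfies
\[
\sum_Pt^{w(P)}\Tr[\tau P]^2\le Q(t)\,\Tr[T_J(\tau\otimes\tau)].
\]
\end{lemma}

\begin{proof}
The first claim follows from $N\ge|J|+2(|\pi|-|J|)$.

Call a real function $a$ on the $k$-qubit Pauli observables \emph{admissible} if the linear map $P\mapsto a(P)P$ has the form $X\mapsto\Phi_1(X)+\Phi_2(X^{\mathsf T})$ with $\Phi_1,\Phi_2$ completely positive. Admissible functions form a convex cone.

Suppose $a_B$ is admissible for each block $B$ of $\pi$, and let $\mathcal A$ be the tensor product of the corresponding maps. Then $\mathcal A(\tau)$ is a sum of completely positive images of matrices $\tau^{\Gamma_S}$, where $S$ is a union of blocks. So $\mathcal A(\tau)\succeq0$, and
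\begin{equation}\label{eq:positive}
\sum_P\Big(\prod_Ba_B(P_B)\Big)\Tr[\tau P]^2=d\,\Tr[\tau\mathcal A(\tau)]\ge0.
\end{equation}
Here $P_B$ is the restriction of $P$ to $B$.

On a block of $k$ qubits, let $\delta$ be the indicator of $P=\eye$, and let $e_i$ indicate that the $i$th factor of $P$ is $\eye_2$. The following functions are admissible.
\begin{itemize}
\item The functions $1$ and $\delta$ give the identity and the completely depolarizing channel.
\item The function $4e_i-1$ gives the sum of the conjugations by $\sigma_X,\sigma_Y,\sigma_Z$ on qubit $i$.
\item The function $2^k\delta-1$ gives the reduction map $X\mapsto\Tr[X]\eye-X$. This map equals $\sum_{a<b}K_{ab}X^{\mathsf T}K_{ab}^\dagger$, with $K_{ab}=|a\rangle\langle b|-|b\rangle\langle a|$.
\item For $k\ge2$, the function $2^{k-1}\delta-e_i$ depolarizes qubit $i$ and applies the reduction map to the rest. Transposing qubit $i$ beforehand has no effect, so this map is also of the required form.
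\end{itemize}
For each block we now find $f\ge t^w$ and $h$ such that $h-f$ and $h+f$ are admissible.

\emph{Blocks of size one.} Let $f=t^w$ and $y=(1+t)(1-\kappa)\le1$. Let $h$ equal $(1+t)\kappa$ at the identity and $y$ elsewhere. Then
\[
h-f=(t-y)(2\delta-1),\qquad h+f=2(1-y)\delta+(t+y),
\]
and all the coefficients are nonnegative.

\emph{Blocks of size $k\ge2$.} Let $f_i=t^{k-2}\big(t^2-(t^2-1)e_i\big)$ and $f=(f_1+f_2)/2$. Then $f\ge\sqrt{f_1f_2}=t^{k-e_1-e_2}\ge t^w$. Let $h=c_k\delta$, where $c_k=(2t)^{k-2}(1+3t^2)$. For $i=1,2$,
\begin{align*}
t^{2-k}(h-f_i)&=\frac{1+3t^2}4(2^k\delta-1)+\frac{t^2-1}4(4e_i-1),\\
t^{2-k}(h+f_i)&=t^2+(t^2-1)(2^{k-1}\delta-e_i)+2^{k-2}(t^2+3)\delta.
\end{align*}
Averaging over $i$ shows that $h\pm f$ are admissible.

\emph{Combining the blocks.} Write $h_B=a_B^++a_B^-$ and $f_B=a_B^+-a_B^-$, where $a_B^\pm=(h_B\pm f_B)/2$. Then $\prod_Bh_B-\prod_Bf_B$ is twice the sum of the products $\prod_Ba_B^\pm$ that have an odd number of minus signs. By \eqref{eq:positive},
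\begin{align*}
\sum_Pt^{w(P)}\Tr[\tau P]^2&\le\sum_P\Big(\prod_Bf_B(P_B)\Big)\Tr[\tau P]^2\le\sum_P\Big(\prod_Bh_B(P_B)\Big)\Tr[\tau P]^2\\
&=(1+t)^{|J|}\Big(\prod_{|B|\ge2}c_{|B|}\Big)\Tr[T_J(\tau\otimes\tau)].
\end{align*}
Let $q=(1+3t^2)/(1+t)^2$. Since $(t-1)^2\ge0$, we have $q\ge2t/(1+t)\ge1$, and so $c_k\le(1+t)^kq^{k-1}$. The prefactor is therefore at most $(1+t)^Nq^{N-|\pi|}\le(1+t)^Nq^g=Q(t)$.
\end{proof}

\subsection{Fisher information upper bound via mutual information}

\begin{theorem}\label{thm:batch}
Let $\mathcal M\in\MM_{g,\ell}$ act on $r$ copies, and let $\rho$ be regular. For every $\beta>0$,
\[
\mathcal I_t(\mathcal M,\rho)\le2r\,Q(t)\,\frac{6N+\ell\kappa^me^\beta}\beta.
\]
\end{theorem}

\begin{proof}
By Cauchy--Schwarz, splitting a POVM element into positive summands cannot decrease \eqref{eq:info}. So we may assume that each $M_x$ is $\pi_x$-positive for a partition $\pi_x$ with at least $N-g$ blocks. Let $J_x$ be its set of singleton sites.

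If $S$ is a union of blocks of $\pi_x$ and $X\succeq0$, then
\[
\Tr[E_{x,j}^{\Gamma_S}X]=\Tr\Big[M_x^{\Gamma_S}\big((\rho^{\Gamma_S})^{\otimes(j-1)}\otimes X\otimes(\rho^{\Gamma_S})^{\otimes(r-j)}\big)\Big]\ge0.
\]
Thus $\tau_x=E_x/\Tr[E_x]$ is a $\pi_x$-positive state. From $\Tr[E_x\rho]=rp_x$ and $\rho\succeq\eye/(2d)$ we get $\Tr[E_x]\le2drp_x$. Lemma~\ref{lem:reflect} now gives
\begin{equation}\label{eq:sigma}
\mathcal I_t(\mathcal M,\rho)\le2rQ(t)\,\Sigma,\qquad\Sigma=\frac1d\sum_x\Tr[T_{J_x}(E_x\otimes\tau_x)].
\end{equation}

To bound $\Sigma$, consider the state
\[
\omega=\sum_x\sqrt{\rho^{\otimes r}}\,M_x\sqrt{\rho^{\otimes r}}\ \otimes\ \tau_x\otimes|J_x\rangle\langle J_x|.
\]
Call its first $r$ registers $\mathsf C_1,\dots,\mathsf C_r$. The last two factors form a reference register $\mathsf W$ of dimension $4^N$. The marginal on $\mathsf C_1\cdots\mathsf C_r$ is the product state $\rho^{\otimes r}$. Strong subadditivity and the chain rule for quantum mutual information, in nats, give
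\begin{equation}\label{eq:monogamy}
\sum_jI(\mathsf C_j:\mathsf W)\le\sum_jI(\mathsf C_j:\mathsf W\mathsf C_{<j})=I(\mathsf C_1\cdots\mathsf C_r:\mathsf W)\le2\ln(4^N)\le3N.
\end{equation}

On $\mathsf C_j\mathsf W$, define
\[
\widetilde T=\frac1{2d}\sum_{J\subseteq[N]}(\rho^{-1/2}\otimes\eye)\,T_J\,(\rho^{-1/2}\otimes\eye)\otimes|J\rangle\langle J|.
\]
By \eqref{eq:test} and $\rho^{-1}\preceq2d\,\eye$, we have $0\preceq\widetilde T\preceq\eye$. Let $a_j$ be the acceptance probability of this test on $\omega_{\mathsf C_j\mathsf W}$, and let $b$ be that on $\rho\otimes\omega_{\mathsf W}$. We have
\[
\omega_{\mathsf C_j\mathsf W}=\sum_x\sqrt\rho\,E_{x,j}\sqrt\rho\otimes\tau_x\otimes|J_x\rangle\langle J_x|.
\]
Together with \eqref{eq:test}, this gives
\[
\sum_ja_j=\frac\Sigma2,\qquad b=\frac12\sum_xp_x\kappa^{|J_x|}\le\frac{\kappa^m}2.
\]
By data processing and the variational formula for relative entropy,
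\[
I(\mathsf C_j:\mathsf W)\ge\mathrm{KL}\big(\mathrm{Ber}(a_j)\,\|\,\mathrm{Ber}(b)\big)\ge\beta a_j-\ln(1-b+be^\beta)\ge\beta a_j-be^\beta.
\]
Summing over the $r\le\ell$ copies and using \eqref{eq:monogamy}, we get $\beta\Sigma\le6N+\ell\kappa^me^\beta$. Substituting into \eqref{eq:sigma} completes the proof.
\end{proof}

\subsection{Proof of the lower bounds}

Apply Theorems~\ref{thm:reduction} and~\ref{thm:batch} with $t=s^2$. For all $s\in[1,3]$ and $\beta>0$, tomography with $\MM_{g,\ell}$ requires
\begin{equation}\label{eq:master}
n=\Omega\left(\frac{(1+3s)^{2N}}{Q(s^2)\,\eps^2}\cdot\frac\beta{N+\ell\kappa^me^\beta}\right).
\end{equation}

Suppose $g\le0.49N$ and $\ell\le1.11^m$. Then $m\ge N/50$ and $\ell\kappa^m\le0.999^m\le e^{-m/1000}$. With $\beta=m/1000$, the last factor in \eqref{eq:master} is at least $m/(1000(N+1))=\Omega(1)$. Maximizing over $s$ proves the lower bound of Theorem~\ref{thm:links}.

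Taking $g=0$ and $s=3$ gives the first bound of Theorem~\ref{thm:memory}. For the second, take $g=0$, $s=\sqrt3$ and $\beta=1$ in \eqref{eq:master}. Then $\kappa=3/4$ and $(1+3\sqrt3)^2/4>9.598$. \qed

\section{Upper bound for measurements with $g$ links}

\subsection{Algorithm and error analysis}

Measure each copy independently as follows.
\begin{enumerate}
\item Choose $g$ disjoint pairs of sites uniformly at random.
\item Apply an independent uniformly random single-qubit Clifford gate at every site.
\item Measure each pair in the Bell basis, using one CNOT gate. Measure the other $m$ qubits in the computational basis.
\end{enumerate}
This measures a random set $\mathcal S$ of $d$ commuting Pauli observables. For each $P\in\mathcal S$ it returns a sign $x_P$ with conditional mean $\Tr[\rho P]$.

Write $Q(t)=\sum_wQ_wt^w$ and $D_w=\binom Nw3^w$. A Bell pair contributes the identity and three observables of weight two. An unpaired qubit contributes the identity and one observable of weight one. So $\mathcal S$ has exactly $Q_w$ elements of weight $w$. Since $m\ge1$, we have $Q_w\ge1$ for all $0\le w\le N$.

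Site permutations and local Clifford gates act transitively, up to sign, on the $D_w$ observables of weight $w$. Hence $\lambda_P:=\Pr[P\in\mathcal S]=Q_{w(P)}/D_{w(P)}$. The matrix
\[
\frac1d\sum_{P\in\mathcal S}\frac{x_P}{\lambda_P}P
\]
has mean $\rho$, and its expected squared Hilbert--Schmidt norm is $d^{-1}\sum_P1/\lambda_P$. Let $\hat\rho$ be the average of these matrices over $n$ copies. Then
\[
\E\|\hat\rho-\rho\|_1^2\le d\,\E\hsnorm{\hat\rho-\rho}^2\le\frac Vn,\qquad V=\sum_{w=0}^N\frac{D_w^2}{Q_w}.
\]
By Markov's inequality, $\lceil100V/\eps^2\rceil$ copies suffice. The next lemma completes the proof of Theorem~\ref{thm:links}.

\subsection{Matching the lower bound}

\begin{lemma}
If $g\le0.49N$, then $V=O(L(N,g))$.
\end{lemma}

\begin{proof}
Write $L=L(N,g)$. Taking $s=3$ shows $L\ge10^N/2.44^g$. So the terms $w=0$ and $w=N$, which equal $1$ and $9^N/3^g$, are at most $L$. We may assume that $N$ exceeds a large constant.

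\emph{Exponential tilting.} For $t>0$, put $a=t/(1+t)$ and $b=3t^2/(1+3t^2)$. Let $X_t=U+2Y$, with $U\sim\Bin(m,a)$ and $Y\sim\Bin(g,b)$ independent. Then $\Pr[X_t=w]=Q_wt^w/Q(t)$.

For real $w\in(0,N)$, define $t_w$ by $\E X_{t_w}=w$, and $s_w$ by $3Ns_w/(1+3s_w)=w$. Let
\[
\Psi(w)=2\ln\frac{(1+3s_w)^N}{s_w^{\,w}}-\ln\frac{Q(t_w)}{t_w^{\,w}}.
\]
For integers $0<w<N$,
\begin{equation}\label{eq:term}
\frac{D_w^2}{Q_w}=e^{\Psi(w)}\cdot\frac{\Pr[\Bin(N,w/N)=w]^2}{\Pr[X_{t_w}=w]}.
\end{equation}
With $v_w=w(N-w)/N$, differentiation gives
\[
\Psi'(w)=\ln t_w-2\ln s_w,\qquad\Psi''(w)=\frac1{\Var X_{t_w}}-\frac2{v_w}.
\]

\emph{Concavity.} Let $\alpha=2g/N$ and $t=t_w$. Then $w/N=(1-\alpha)a+\alpha b$, and
\begin{align*}
v_w/N&=(1-\alpha)a(1-a)+\alpha b(1-b)+\alpha(1-\alpha)(a-b)^2,\\
(\Var X_t)/N&=(1-\alpha)a(1-a)+2\alpha b(1-b).
\end{align*}
Moreover,
\[
\frac{(a-b)^2}{a(1-a)}=\frac{t(3t-1)^2}{(1+3t^2)^2}\le\frac12,
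\]
because $(1+3t^2)^2-2t(3t-1)^2=(9t^2+1)(t-1)^2+8t^2$. Thus $v_w\le\frac32\Var X_{t_w}$, and $\Psi''(w)\le-1/(2v_w)\le-2/N$.

The difference $3Ns/(1+3s)-\E X_{s^2}$ is nonnegative at $s=1$ and nonpositive at $s=3$. Choose $s\in[1,3]$ where it vanishes, and let $w_*=3Ns/(1+3s)\in[0.75N,0.9N]$. Then $\Psi'(w_*)=0$ and $e^{\Psi(w_*)}=(1+3s)^{2N}/Q(s^2)\le L$. Consequently,
\begin{equation}\label{eq:gauss}
e^{\Psi(w)}\le L\,e^{-(w-w_*)^2/N}.
\end{equation}

\emph{Weights in $[0.7N,0.95N]$.} Since $w/N$ lies between $a$ and $b$, the number $t_w$ lies in a fixed compact subset of $(0,\infty)$. By Chebyshev's inequality, $|Y-gb|\le\sqrt N$ with probability at least $1/2$. In that event, $w-2Y$ is an integer within $2\sqrt N$ of $ma$. As $m\ge N/50$, the de Moivre--Laplace local limit theorem shows that $U$ takes each such value with probability $\Omega(N^{-1/2})$. Hence $\Pr[X_{t_w}=w]=\Omega(N^{-1/2})$.

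The numerator of the last fraction in \eqref{eq:term} is $O(1/N)$ by Stirling's formula. By \eqref{eq:gauss}, these weights contribute
\[
O(LN^{-1/2})\sum_we^{-(w-w_*)^2/N}=O(L).
\]

\emph{The remaining weights.} For $1\le w\le N-1$ we have $t_w\in[1/(3N),N]$. So $a$, $1-a$, $b$ and $1-b$ are all at least $1/(4N^2)$.

The real interval $\{j\in[0,g]:0\le w-2j\le m\}$ contains $gb$ and the integer $\min\{g,\lfloor w/2\rfloor\}$. It therefore contains an integer $j$ with $|j-gb|\le1$, and then $|w-2j-ma|\le2$. Each of $U$ and $Y$ has a mode within $1$ of its mean, of probability at least $1/(N+1)$. Consecutive probabilities in its support differ by a factor of at most $4N^3$. Thus
\[
\Pr[X_{t_w}=w]\ge\Pr[Y=j]\Pr[U=w-2j]\ge N^{-O(1)}.
\]
Outside $[0.7N,0.95N]$ we have $|w-w_*|\ge N/20$. By \eqref{eq:term} and \eqref{eq:gauss}, these weights contribute at most $LN^{O(1)}e^{-N/400}=O(L)$.
\end{proof}

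\section{Upper bound for tomography with large batches}

We prove Theorem~\ref{thm:large}, using batches of $d$ copies.

\subsection{The measurement}

Let $H=d^{-1/2}\sum_Pz_PP$, with independent standard Gaussians $z_P$. This is a GUE matrix, so $\E\opnorm H=O(\sqrt d)$. Each $\opnorm{H^{\Gamma_S}}$ has the same law and is $1$-Lipschitz in $z$. Hence $\E\|H\|_*\le K'\sqrt d$ for an absolute constant $K'\ge2$. Put $\eta=1/(4K'\sqrt d)$, so that $\eta^2\le1/(64d)$.

Let $Z$ be an independent standard Gaussian and let $C_j=\E(1+\eta Z)^j$. Then $C_0=C_1=1$ and $C_j=C_{j-1}+(j-1)\eta^2C_{j-2}$. It follows that $C_{j-1}\le C_j\le2C_{j-1}$ for $1\le j\le d$.

Let $\mathbb F=d^{-1}\sum_PP\otimes P$ be the swap of two copies. Define
\[
M_H=\frac1{C_d}\sum_{k=0}^{d/2}\binom d{2k}\E[(\eta Z)^{2k}]\ \mathrm{Sym}\Big[(\eye+\eta H)^{\otimes(d-2k)}\otimes(\eye-\mathbb F)^{\otimes k}\Big],
\]
where $\mathrm{Sym}$ averages over conjugation by the permutations of the copies. For every state $\rho$, the binomial theorem gives
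\begin{equation}\label{eq:likelihood}
\Tr[M_H\rho^{\otimes d}]=\frac{\E_Z(1+\eta\zeta)^d}{C_d},\qquad\zeta=\Tr[H\rho]+\sqrt{1-\Tr[\rho^2]}\,Z.
\end{equation}
Over the randomness of $H$ and $Z$, the variable $\zeta$ is a standard Gaussian for every $\rho$. So the average of \eqref{eq:likelihood} over $H$ is $1$. The matrices $\rho^{\otimes d}$ span the permutation-invariant operators, and therefore $\E M_H=\eye$.

Every $\Gamma_S$ fixes $\mathbb F$ and commutes with $\mathrm{Sym}$. Thus $M_H^{\Gamma_S}=M_{H^{\Gamma_S}}$. Let $\xi=\eta\|H\|_*$. If $\xi\le1$, all these operators are positive semidefinite. In every case,
\[
\opnorm{M_H^{\Gamma_S}}\le(1+\xi)^d\sum_k\frac{(d^2\eta^2)^k}{k!}\le e^{d\xi+d/64}.
\]
Put $\phi(H)=e^{2d\xi}\,\mathbf 1\{\xi>1\}$. Then all partial transposes of $M_H+\phi(H)\eye$ are positive semidefinite. Since $\E\xi\le1/4$ and $\xi$ is $\eta$-Lipschitz, \eqref{eq:conc} gives
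\[
\E\phi^2\le\E e^{32d\xi-28d}\le e^{8d+8d-28d}\le1.
\]
Our measurement has outcome $H$, with operator density
\[
\widetilde M_H=\frac{M_H+\phi(H)\eye}{1+\E\phi}
\]
with respect to the Gaussian law.

The analysis below uses only the means of $\widetilde M_H$, $H\otimes\widetilde M_H$ and $\hsnorm H^2\widetilde M_H$. The mean of an integrable random vector in finite dimension is a convex combination of finitely many of its values. We may therefore replace the Gaussian law by a finitely supported law that preserves these three means. This gives a POVM in $\MM_{0,d}$ with finitely many outcomes.

\subsection{Error analysis}

Expectations over $H$ in this subsection refer to the Gaussian law. Gaussian integration by parts in \eqref{eq:likelihood} gives
\begin{align*}
\E\big[H\,\Tr[M_H\rho^{\otimes d}]\big]&=\mu\rho,\qquad\mu=\frac{d\eta\,C_{d-1}}{C_d}=\Omega(\sqrt d),\\
\E\big[\hsnorm H^2\,\Tr[M_H\rho^{\otimes d}]\big]&=d^2+d(d-1)\eta^2\,\Tr[\rho^2]\,\frac{C_{d-2}}{C_d}\le2d^2.
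\end{align*}
Since $\phi$ is even, $\E[H\phi(H)]=0$. By Cauchy--Schwarz, $\E[\hsnorm H^2\phi(H)]\le\sqrt{d^4+2d^2}\le2d^2$.

Hence, when $H$ is the measurement outcome, $(1+\E\phi)H/\mu$ is an unbiased estimate of $\rho$. Its mean squared Hilbert--Schmidt error is at most $8d^2/\mu^2=O(d)$. The average $\hat\rho$ over $n/d$ batches thus has mean squared Hilbert--Schmidt error $O(d^2/n)$, and mean squared trace-norm error $O(d^3/n)$. By Markov's inequality, $n=O(8^N/\eps^2)$ copies suffice. \qed

\end{document}
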